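# A RELATIVELY SMOOTH VARIATIONAL PRINCIPLE IN EVERY BANACH SPACE, WITH APPLICATIONS TO LIPSCHITZ PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We prove a variational principle, valid in every Banach space, whose convex perturbation is smooth relative to any prescribed countable family of bounded convex sets. It yields Gâteaux smooth perturbations in separable spaces and Fréchet smooth perturbations in spaces with separable dual. We apply it to locally Lipschitz programming problems whose constraint mapping acts from a separable Banach space into an arbitrary Banach space. If the value function is lower semicontinuous and bounded below, then exact Karush-Kuhn-Tucker conditions hold at all solutions for a dense set of feasible right-hand sides. No constraint qualification, compactness of difference quotients or closedness of subgradients is assumed. For the same mappings, regular points are metrically regular. Both conclusions can fail when the domain is nonseparable.

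## 0. INTRODUCTION

Multiplier rules and regularity criteria for a locally Lipschitz constraint mapping $f:X\to Y$ are most conveniently written in terms of the Clarke subgradients $\partial(\lambda f)(x)$ of its scalarisations. Their proofs produce multipliers which converge only in the weak* topology, and $\partial(\lambda f)(x)$ is not stable under such limits.

There are two established remedies. The first restricts the mapping. Glover [11] showed that the limit may be taken when $f$ is locally compactly Lipschitzian in the sense of Thibault [19], so that its difference quotients in each direction approach a compact set. He deduced a chain rule and Karush-Kuhn-Tucker (KKT) conditions, and made the implicit function theorem of Dien and Yen [7] available for these mappings; see also [12, 17]. The second remedy restricts the range. If $Y$ has a Fréchet smooth norm, or more generally is an Asplund space, then smooth variational principles [1, 6, 9] supply Fréchet subgradients, and compactness is not needed. Nonsmooth surjection theorems have similarly been proved under compactness or geometric hypotheses [2, 10, 14], or with a chain rule as an assumption [13, 16]. Neither remedy covers a general Lipschitz mapping into $L_1$, $C[0,1]$ or $L_\infty$.

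Our starting point is that the definition of a Fréchet subgradient can be split into a collection of inequalities, one for each bounded convex set of directions. Outside Asplund spaces it may be impossible to satisfy them all. Theorem 1 shows that in every Banach space any *countably many* can be satisfied, on a dense subset of the domain of any lower semicontinuous function which is bounded below. Countably many are enough to control the difference quotients of a locally Lipschitz mapping on a separable space.

For such a mapping, with arbitrary Banach range, we obtain closedness and an exact chain rule along a generic convex function (Theorems 2 and 3). We then obtain exact multipliers for a dense set of feasible right-hand sides, provided the value function is lower semicontinuous and bounded below (Theorem 4). Finally we remove the closedness hypothesis from the single-valued regularity theorem of Dien and Yen (Theorem 5). Examples show that the dense set need not be residual or of full measure, and that Theorems 4 and 5 fail for general locally Lipschitz mappings on nonseparable spaces.

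## 1. MAIN RESULTS

Let $X$ and $Y$ be real Banach spaces, with duals $X'$, $Y'$ and closed unit balls $X_1$, $Y_1$. We write $\sigma(\lambda,K)=\sup_{q\in K}\lambda(q)$, and $d(y,A)$ for the distance from $y$ to $A$. The symbols $\varphi^\circ$, $\partial\varphi$, $T_C$ and $N_C$ have the meanings given by Clarke [3]. From [3] we use the sum rule, Lebourg's mean value theorem, and the condition $0\in\partial\varphi(x)+N_C(x)$ for a local minimiser of a locally Lipschitz function $\varphi$ over $C$.

Ekeland's Theorem [8] is used in the following form. If $\varphi$ is continuous and bounded below on a closed set $C$, $x_0\in C$ and $c>0$, then some $x_1\in C$ minimises $\varphi+c\|\cdot-x_1\|$ over $C$ and satisfies $c\|x_1-x_0\|\le\varphi(x_0)-\varphi(x_1)$.

The letter $\mathcal K$ will denote a **countable family of nonempty bounded convex subsets of $Y$**.

DEFINITION: For a convex Lipschitz function $g:Y\to\mathbb R$, a nonempty bounded convex set $K$ and $t>0$, put
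$$\rho_K(g,t)=\sup_{y\in Y}\Big[\sup_{q\in K}g(y+tq)+\inf_{q\in K}g(y-tq)-2g(y)\Big].$$
We call $g$ *$\mathcal K$-smooth* if $\rho_K(g,t)/t\to0$ as $t\downarrow0$ for every $K\in\mathcal K$.

By convexity, $\rho_K(g,t)/t$ is nonnegative and nondecreasing in $t$. Translates of a $\mathcal K$-smooth function are $\mathcal K$-smooth. Unlike the bornological smoothness of [1], this notion does not ask for differentiability uniformly over $K$. It concerns only extreme values over $K$, in the spirit of the multidirectional inequalities of Clarke and Ledyaev [4].

**LEMMA 1.** *Let $g$ be $\mathcal K$-smooth and $K\in\mathcal K$. For $y\in Y$, $\lambda\in\partial g(y)$ and $t>0$,*
$$0\le\sup_{q\in K}\frac{g(y+tq)-g(y)}{t}-\sigma(\lambda,K)\le\frac{\rho_K(g,t)}{t}.\tag{1}$$
*Consequently $\sigma(\lambda,K)$ has the same value $s_K(y)$ for all $\lambda\in\partial g(y)$, and $s_K$ is continuous.*

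PROOF: For $q\in K$ we have
$$g(y)-g(y-tq)\le t\lambda(q)\le g(y+tq)-g(y).$$
Take suprema over $q$. The two outer suprema differ by at most $\rho_K(g,t)$, which gives (1). For fixed $t$ the supremum in (1) is a Lipschitz function of $y$ which does not involve $\lambda$. It converges uniformly to $\sigma(\lambda,K)$ as $t\downarrow0$. $\square$

The next lemma is the key step. It combines the Hopf-Lax formula for $K$ with Moreau's quadratic regularisation [18]. The regularisation is applied to the time variable alone, which is why the geometry of $Y$ plays no part.

**LEMMA 2.** *Let $g:Y\to\mathbb R$ be convex and $L$-Lipschitz, let $K$ be nonempty, bounded and convex, and let $M>L\sup_{q\in K}\|q\|$. For each $\eta>0$ there is a convex $L$-Lipschitz function $\tilde g$ such that*
$$\sup_Y|\tilde g-g|\le3M\eta,\qquad \rho_K(\tilde g,t)\le 2Mt^2/\eta\quad(0<t\le\eta).$$

PROOF: For $s\ge0$ put
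$$G(y,s)=\inf_{q\in K}g(y-sq),\qquad \chi(s)=\frac M\eta(s-2\eta)^2,\qquad \tilde g(y)=\min_{s\ge0}\,[G(y,s)+\chi(s)].$$
The set $\{(z,s):s\ge0,\ z\in sK\}$ is convex, so $G$ is jointly convex. It is $L$-Lipschitz in $y$ and $M$-Lipschitz in $s$, and $G(y,0)=g(y)$. Hence the minimum is attained, and $\tilde g$ is convex and $L$-Lipschitz.

Fix $y$ and a minimising $s$. Comparison with $2\eta$ gives $\chi(s)\le M|s-2\eta|$, so $\eta\le s\le3\eta$. Therefore $g(y)-3M\eta\le\tilde g(y)\le g(y)+2M\eta$.

Let $0<t\le\eta$ and $q\in K$. Since $sK+tq\subseteq(s+t)K$, we have $G(y+tq,s+t)\le G(y,s)$. Thus
$$\sup_{q\in K}\tilde g(y+tq)\le G(y,s)+\chi(s+t).$$
Also $G(y-tq,s-t)\le g(y-sq)$, so
$$\inf_{q\in K}\tilde g(y-tq)\le G(y,s)+\chi(s-t).$$
Add these inequalities and subtract $2\tilde g(y)$. The right-hand side becomes
$$\chi(s+t)+\chi(s-t)-2\chi(s)=2Mt^2/\eta.\qquad\square$$

By a *gauge* we mean a sublinear function $\nu$ on $Y$ with $c\|\cdot\|\le\nu\le L\|\cdot\|$ for some $c,L>0$. Let $\mathcal G_\nu$ be the set of convex functions $g:Y\to\mathbb R$ for which $g-\nu$ is bounded. It is complete under the uniform metric. For $g\in\mathcal G_\nu$, convexity gives
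$$g(y+z)-g(y)\le\lim_{n\to\infty}\frac{g(y+nz)-g(y)}{n}=\nu(z).$$
Hence $g$ is $L$-Lipschitz, and each of its subgradients satisfies $\lambda\le\nu$.

A minimum is called *strong* if every minimising sequence converges to the minimiser. The category argument below follows the pattern of Deville, Godefroy and Zizler [6] and Ioffe and Zaslavski [15].

**THEOREM 1.** *Let $Y$ be any Banach space, $\mathcal K$ a countable family of nonempty bounded convex subsets of $Y$, and $\nu$ a gauge. Let $v:Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then every $g$ in some dense $G_\delta$ subset of $\mathcal G_\nu$ is $\mathcal K$-smooth and is such that $v+g$ attains a strong minimum.*

*In particular, given $p_0\in\operatorname{dom}v$ and $L,\varepsilon>0$, there is an $L$-Lipschitz $\mathcal K$-smooth function $g$ such that $v+g$ attains a strong minimum at a point $p$ with*
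$$v(p)+L\|p-p_0\|\le v(p_0)+\varepsilon.\tag{2}$$

PROOF: For $K\in\mathcal K$ and $n\ge1$ let
$$\mathcal S_{K,n}=\{g\in\mathcal G_\nu:\ \rho_K(g,t)<t/n\ \text{ for some }t>0\}.$$
This set is open, because $|\rho_K(g,t)-\rho_K(\tilde g,t)|\le4\sup|g-\tilde g|$. It is dense by Lemma 2. Since $\rho_K(g,t)/t$ is nondecreasing, a function lying in every $\mathcal S_{K,n}$ is $\mathcal K$-smooth.

Let $\mathcal O_n$ consist of those $g\in\mathcal G_\nu$ for which some open ball $B$ of radius $1/n$ satisfies
$$\inf_{Y\setminus B}(v+g)>\inf_Y(v+g).$$
This set is also open. To prove that it is dense, take $g\in\mathcal G_\nu$ and $0<\theta<1/2$, and let $c>0$ satisfy $\nu\ge c\|\cdot\|$. Choose $p_\theta$ with
$$v(p_\theta)+(1-\theta)g(p_\theta)<\inf_Y\,[v+(1-\theta)g]+\theta c/n.$$
Then $g_\theta=(1-\theta)g+\theta\nu(\cdot-p_\theta)$ lies in $\mathcal O_n$, with $B$ centred at $p_\theta$.

The infima just used are bounded above, and $v+(1-\theta)g-\frac c2\|\cdot\|$ is bounded below, both uniformly in $\theta$. So the points $p_\theta$ form a bounded set. It follows that $g_\theta-g=\theta[\nu(\cdot-p_\theta)-g]$ tends uniformly to zero as $\theta\downarrow0$.

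By Baire's theorem the intersection of all the sets $\mathcal S_{K,n}$ and $\mathcal O_n$ is a dense $G_\delta$. For $g$ in this intersection, every minimising sequence of $v+g$ is Cauchy. Lower semicontinuity then gives a strong minimum.

For the last assertion take $\nu=L\|\cdot\|$, choose such a $g$ within $\varepsilon/2$ of $L\|\cdot-p_0\|$, and compare the values of $v+g$ at $p$ and $p_0$. $\square$

REMARK. Theorem 1 contains the classical separable cases. Let $Y$ be separable, and let $\mathcal K$ include the singletons of a dense sequence. By Lemma 1, $\partial g(y)$ is a singleton for each $y$. Thus $g$ is Gâteaux differentiable, with norm-to-weak* continuous derivative.

If $Y'$ has a dense sequence $(\mu_j)$, include also the sets $K_j=Y_1\cap\ker\mu_j$. For these, $\sigma(\lambda,K_j)=d(\lambda,\mathbb R\mu_j)$. Suppose $y_n\to y$ and $\|g'(y)-\mu_j\|<\varepsilon$. By Lemma 1 the bounded sequence $g'(y_n)$ is eventually within $\varepsilon$ of the line $\mathbb R\mu_j$. As $\varepsilon$ is arbitrary, the sequence is relatively norm compact, so it converges in norm to $g'(y)$. Hence $g$ is continuously Fréchet differentiable.

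DEFINITION: Let $v(p)$ be finite. We call $\xi\in Y'$ a *$\mathcal K$-subgradient* of $v$ at $p$ if $-\xi\in\partial g(p)$ for some $\mathcal K$-smooth $g$ such that $v+g$ has a local minimum at $p$.

By (1), a $\mathcal K$-subgradient satisfies
$$\liminf_{t\downarrow0}\ \inf_{q\in K}\frac{v(p+tq)-v(p)}{t}\ \ge\ \inf_{q\in K}\xi(q)\qquad(K\in\mathcal K).\tag{3}$$
Under the hypotheses of Theorem 1, such subgradients exist on a dense subset of $\operatorname{dom}v$, as one sees by taking $L$ large in (2).

If (3) holds for *all* nonempty bounded convex sets, then $\xi$ is a Fréchet subgradient. To see this, cut $Y_1$ into finitely many slabs on which $\xi$ is nearly constant. On $\ell_1$ the function $\exp(-\|\cdot\|)$ has no Fréchet subgradient, since the norm is nowhere Fréchet differentiable. So countability cannot be omitted from Theorem 1.

For Fréchet subgradients the following sum rule characterises Asplund spaces [9]. For $\mathcal K$-subgradients it holds in every Banach space.

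**COROLLARY 1.** *Let $v_1:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $v_2$ be Lipschitz near $p_0$, and let $v_1+v_2$ have a finite local minimum at $p_0$. For each $\varepsilon>0$ there are points $p_i$ and $\mathcal K$-subgradients $\xi_i$ of $v_i$ at $p_i$, $i=1,2$, with*
$$\|p_i-p_0\|<\varepsilon,\qquad|v_i(p_i)-v_i(p_0)|<\varepsilon,\qquad\|\xi_1+\xi_2\|\le\varepsilon.$$

PROOF: Choose a closed ball $B$ about $p_0$ on which $p_0$ minimises $v_1+v_2$ and $v_2$ is $L$-Lipschitz. Put $V(y_1,y_2)=v_1(y_1)+v_2(y_2)$ on $B\times B$, and $V=+\infty$ elsewhere. Then $V$ is lower semicontinuous and bounded below. Let
$$\nu(z_1,z_2)=(L+1)\|z_1-z_2\|+\varepsilon\|z_1\|,\qquad g_0=\nu(\cdot-(p_0,p_0)).$$
We have
$$(V+g_0)(y_1,y_2)\ge V(p_0,p_0)+\|y_1-y_2\|+\varepsilon\|y_1-p_0\|.$$

Apply Theorem 1 in $Y\times Y$ with the sets $K\times\{0\}$ and $\{0\}\times K$, $K\in\mathcal K$, choosing $g$ within $\delta$ of $g_0$. The minimiser $(p_1,p_2)$ of $V+g$ satisfies $(V+g_0)(p_1,p_2)\le V(p_0,p_0)+2\delta$. Hence $p_i\to p_0$ and $v_i(p_i)\to v_i(p_0)$ as $\delta\downarrow0$.

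Take $\delta$ small and $(-\xi_1,-\xi_2)\in\partial g(p_1,p_2)$. The partial functions of $g$ are $\mathcal K$-smooth and the $p_i$ are interior to $B$, so the $\xi_i$ are $\mathcal K$-subgradients. Finally, $-(\xi_1+\xi_2)(z)\le\nu(z,z)=\varepsilon\|z\|$ for all $z$. $\square$

We shall also need a mean value form of Theorem 1. Its proof adapts that of Zagrodny [20].

**COROLLARY 2.** *Let $v$ be as in Theorem 1. Let $p_0\in\operatorname{dom}v$, $p_1\ne p_0$, $r<v(p_1)-v(p_0)$ and $\varepsilon>0$. There is a $\mathcal K$-smooth $g$ such that $v+g$ attains its minimum at a point $p$ within $\varepsilon$ of the segment $I=[p_0,p_1]$, and $\lambda(p_0-p_1)>r$ for every $\lambda\in\partial g(p)$.*

PROOF: Put $e=p_1-p_0$. Choose $\ell\in Y'$ with $r<\ell(e)<v(p_1)-v(p_0)$, and let $\tilde v=v-\ell$. By lower semicontinuity there are $\tau,\kappa>0$ such that $\tilde v(y)>\tilde v(p_0)+\kappa$ whenever $\|y-p_1\|\le2\tau\|e\|$. Fix $\delta>0$ with $2\delta<\min\{\kappa,\tau(\ell(e)-r)\}$.

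For $n>\|\ell\|$ apply Theorem 1 with the gauge $n\|\cdot\|-\ell$, choosing $g$ within $\delta$ of $n\,d(\cdot,I)-\ell$. The minimiser $p$ satisfies
$$\tilde v(p)+n\,d(p,I)<\tilde v(p_0)+\kappa.$$
In particular $\|p-p_1\|>2\tau\|e\|$. Since $\tilde v+\|\ell\|\,d(\cdot,I)$ is bounded below, we also have $d(p,I)<\min\{\varepsilon,\tau\|e\|\}$ when $n$ is large.

A point of $I$ nearest to $p$ is then more than $\tau\|e\|$ from $p_1$. Hence $d(p+\tau e,I)\le d(p,I)$, and every $\lambda\in\partial g(p)$ satisfies
$$\tau\lambda(e)\le g(p+\tau e)-g(p)\le-\tau\ell(e)+2\delta<-\tau r.\qquad\square$$

We turn to mappings. In the next definition, bounded sets drawn from a countable list replace the compact sets of [11, 19].

DEFINITION: A locally Lipschitz mapping $f:X\to Y$ is *countably Lipschitzian*, with family $\mathcal K$, if the following holds. Whenever $a,u\in X$, $\lambda\in Y'$ and $\alpha>(\lambda f)^\circ(a,u)$, there are $K\in\mathcal K$ and $\delta>0$ such that
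$$\sigma(\lambda,K)\le\alpha\quad\text{and}\quad\frac{f(x+tu)-f(x)}{t}\in K\quad(\|x-a\|<\delta,\ 0<t<\delta).\tag{4}$$

**PROPOSITION 1.** *A locally Lipschitz mapping $f:X\to Y$ is countably Lipschitzian in each of the following cases:*

- (a) *$X$ is separable;*
- (b) *$Y$ is separable and $f$ is locally compactly Lipschitzian;*
- (c) *$Y'$ is separable.*

PROOF: In each case we name the family and then verify (4) for given $a,u,\lambda,\alpha$. Write $\beta=(\lambda f)^\circ(a,u)$ and let $k$ be a Lipschitz constant for $f$ near $a$. The number $\varepsilon$ ranges over the positive rationals and is finally taken small.

(a) Take a countable base of open balls $U$ on each of which $f$ is Lipschitz, and a countable dense set of directions $u'$. Put
$$K(U,u')=\operatorname{co}\{t^{-1}[f(x+tu')-f(x)]:\ t>0,\ x\in U,\ x+tu'\in U\}.$$
Let $\mathcal K$ consist of the sets $K(U,u')+\varepsilon Y_1$. Choose $u'$ with $k\|u-u'\|\le\varepsilon$. As $U$ shrinks to $a$, $\sigma(\lambda,K(U,u'))$ tends to $(\lambda f)^\circ(a,u')\le\beta+\varepsilon\|\lambda\|$. So for a small $U$ containing $a$, the set $K=K(U,u')+\varepsilon Y_1$ contains the quotients in (4) for small $\delta$, and $\sigma(\lambda,K)\le\beta+(2\|\lambda\|+1)\varepsilon$.

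(b) Let $\mathcal K$ consist of the sets $\operatorname{co}E+2\varepsilon Y_1$, where $E$ is a nonempty finite subset of a fixed countable dense set. As $x\to a$ and $t\downarrow0$, the distance from the quotients to some compact set tends to zero. They therefore approach their cluster set $A$, which is nonempty and compact, with $\sigma(\lambda,A)\le\beta$. Choose $E$ within Hausdorff distance $\varepsilon$ of $A$. Then $K=\operatorname{co}E+2\varepsilon Y_1$ eventually contains the quotients, and $\sigma(\lambda,K)\le\beta+3\varepsilon\|\lambda\|$.

(c) Let $\mathcal K$ consist of the nonempty sets $\{q\in nY_1:\mu(q)\le r\}$, where $n\in\mathbb N$, $r\in\mathbb Q$, and $\mu$ lies in a fixed countable dense subset of $Y'$. Choose $n>k\|u\|$, $n\|\mu-\lambda\|<\varepsilon$ and $\beta+\varepsilon<r<\beta+2\varepsilon$. The resulting set $K$ eventually contains the quotients, and $\sigma(\lambda,K)\le\beta+3\varepsilon$. $\square$

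Let $g:Y\to\mathbb R$ be convex and Lipschitz. We say that the subgradient multifunction of $f$ is *closed along $g$* if, for any nets with
$$x_i\to a,\qquad y_i\to y,\qquad\lambda_i\in\partial g(y_i),\qquad w_i\in\partial(\lambda_if)(x_i),\qquad w_i\xrightarrow{w^*}w,$$
we have $w\in\partial(\lambda f)(a)$ for every $\lambda\in\partial g(y)$. In contrast with [11, Theorem 1], only multipliers supplied by $g$ are considered.

**THEOREM 2.** *If $f$ is countably Lipschitzian with family $\mathcal K$, then its subgradient multifunction is closed along every $\mathcal K$-smooth function.*

*Conversely, let $Y$ be separable and $f$ locally Lipschitz. If the subgradient multifunction is closed along some $g\in\mathcal G_{\|\cdot\|}$, then $f$ is countably Lipschitzian.*

PROOF: Take nets as above, $\lambda\in\partial g(y)$, $u\in X$ and $\alpha>(\lambda f)^\circ(a,u)$. Let $K$ satisfy (4). Eventually
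$$w_i(u)\le(\lambda_if)^\circ(x_i,u)\le\sigma(\lambda_i,K)=s_K(y_i).$$
By Lemma 1, $w(u)\le s_K(y)=\sigma(\lambda,K)\le\alpha$. This proves the first assertion.

For the converse let $\mathcal K$ consist of the nonempty sets
$$K(O,r,n)=\{q\in nY_1:\ \mu(q)\le r\ \text{ for all }y'\in O,\ \mu\in\partial g(y')\},$$
where $O$ runs through a countable base of $Y$, $r\in\mathbb Q$ and $n\in\mathbb N$.

Let $\alpha>\beta=(\lambda f)^\circ(a,u)$. By scaling we may assume $\|\lambda\|\le1$. With $k$ a Lipschitz constant near $a$, choose $n>k\|u\|$, $\varepsilon>0$ and a rational $r$ such that $\beta+n\varepsilon<r<\alpha-n\varepsilon$. Since $g-\lambda$ is bounded below, Ekeland's Theorem gives $y$ and $\lambda_0\in\partial g(y)$ with $\|\lambda_0-\lambda\|\le\varepsilon$. Thus $(\lambda_0f)^\circ(a,u)<r$.

There are a neighbourhood $U$ of $a$ and a basic set $O\ni y$ such that $w(u)\le r$ whenever $x\in U$, $y'\in O$, $\mu\in\partial g(y')$ and $w\in\partial(\mu f)(x)$. Otherwise weak* compactness and closedness along $g$ would produce $w\in\partial(\lambda_0f)(a)$ with $w(u)\ge r$.

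By Lebourg's theorem the quotients in (4) lie in $K=K(O,r,n)$ for small $\delta$. Moreover $\sigma(\lambda,K)\le\sigma(\lambda_0,K)+n\varepsilon\le\alpha$. $\square$

The corresponding chain rule needs neither a union over multipliers nor a closed convex hull; compare [11, Theorem 2].

**THEOREM 3.** *Let $f$ be countably Lipschitzian with family $\mathcal K$, and let $g$ be $\mathcal K$-smooth. Then*
$$\partial(g\circ f)(a)\subseteq\partial(\lambda f)(a)\qquad\text{for all }a\in X\text{ and all }\lambda\in\partial g(f(a)).$$

PROOF: Let $\alpha>(\lambda f)^\circ(a,u)$ and take $K$ as in (4). For $x$ near $a$ and small $t>0$, (1) gives
$$\frac{g(f(x+tu))-g(f(x))}{t}\le s_K(f(x))+\frac{\rho_K(g,t)}{t}.$$
The right-hand side tends to $s_K(f(a))=\sigma(\lambda,K)\le\alpha$. Hence $(g\circ f)^\circ(a,u)\le(\lambda f)^\circ(a,u)$ for every $u$. $\square$

## 2. APPLICATION TO OPTIMISATION

Let $C\subseteq X$ and $D\subseteq Y$ be closed sets, not necessarily convex. For $p\in Y$ consider the problem
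$$(\mathrm P_p)\qquad\text{Minimise }h(x)\quad\text{subject to}\quad f(x)-p\in D,\ \ x\in C,$$
where $h:X\to\mathbb R$ and $f:X\to Y$ are locally Lipschitz. Denote its feasible set by $F(p)$ and its infimal value by $v(p)$. A *multiplier* at a feasible point $x$ is a functional $\lambda\in Y'$ satisfying the KKT conditions
$$0\in\partial h(x)+\partial(\lambda f)(x)+N_C(x),\qquad\lambda\in N_D(f(x)-p).\tag{5}$$
The problem in [11] has $p=0$ and $D=-S$ for a closed convex cone $S$. In that case the second condition reads $\lambda\in S^*$, $\lambda f(x)=0$, where $S^*$ is the dual cone.

**LEMMA 3.** *Let $f$ be countably Lipschitzian with family $\mathcal K$, let $g$ be $\mathcal K$-smooth, and let $h:X\to\mathbb R$ and $j:Y\to\mathbb R$ be locally Lipschitz. Suppose $(\bar x,\bar z)$ minimises $h(x)+j(z)+g(f(x)-z)$ over $C\times D$. Then some $\lambda\in\partial g(f(\bar x)-\bar z)$ satisfies*
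$$\lambda\in\partial j(\bar z)+N_D(\bar z),\qquad0\in\partial h(\bar x)+\partial(\lambda f)(\bar x)+N_C(\bar x).$$

PROOF: Minimality in $z$ gives $0\in\partial j(\bar z)-\partial g(f(\bar x)-\bar z)+N_D(\bar z)$, which provides $\lambda$. Minimality in $x$ gives
$$0\in\partial h(\bar x)+\partial\big(g(f(\cdot)-\bar z)\big)(\bar x)+N_C(\bar x).$$
Now apply Theorem 3 to $g(\cdot-\bar z)$ with this same $\lambda$. $\square$

Obtaining multipliers from subgradients of the value function is a standard device; see [5, Chapter 3]. Together with [9] it gives multipliers for a dense set of $p$ when $Y$ is Asplund and $v$ is lower semicontinuous. Theorem 1 allows us to use it with no restriction on $Y$.

**THEOREM 4.** *Let $h$ be locally Lipschitz and let $f$ be countably Lipschitzian; in particular, $f$ may be any locally Lipschitz mapping from a separable Banach space into a Banach space. Assume that $v$ is lower semicontinuous and bounded below. Let $p_0\in\operatorname{dom}v$ and $\varepsilon>0$.*

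- (a) *For each $L>0$ there is a point $p$ satisfying (2) such that every solution of $(\mathrm P_p)$ has a multiplier of norm at most $L$. Hence the right-hand sides for which every solution has a multiplier are dense in $\operatorname{dom}v$.*
- (b) *If $p_1\neq p_0$ and $r<v(p_1)-v(p_0)$, there is $p\in\operatorname{dom}v$ within $\varepsilon$ of $[p_0,p_1]$ such that every solution of $(\mathrm P_p)$ has a multiplier with $\lambda(p_0-p_1)>r$.*

*If $Y$ is separable, then in each part one multiplier serves for all solutions of $(\mathrm P_p)$.*

PROOF: Let $\mathcal K$ be a family for $f$. If $Y$ is separable, add to it the singletons of a dense sequence. Take $g$ and $p$ from Theorem 1 for part (a), and from Corollary 2 for part (b).

Let $\bar x$ solve $(\mathrm P_p)$ and put $\bar z=f(\bar x)-p$. For $x\in C$ and $z\in D$, the point $x$ is feasible for the right-hand side $p'=f(x)-z$. Therefore
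$$h(x)+g(f(x)-z)\ge v(p')+g(p')\ge v(p)+g(p)=h(\bar x)+g(f(\bar x)-\bar z).$$
Lemma 3, with $j=0$, gives a multiplier $\lambda\in\partial g(p)$. The stated bounds hold for every element of $\partial g(p)$, and this set is a singleton when $Y$ is separable. Density follows on letting $L\to\infty$ in (2). $\square$

REMARK. Theorem 4 does not assert that solutions exist. Suppose, however, that $C$ is compact; or that $C$ is weakly compact, $h$ is weakly lower semicontinuous, $f$ is weak-to-weak continuous and $D$ is weakly closed. Then $v$ is lower semicontinuous and bounded below, and every feasible problem $(\mathrm P_p)$ has a solution.

EXAMPLE 1. The exceptional set in Theorem 4 can be large. Let $A$ be any nonempty compact subset of $Y=\ell_2$. Choose an orthonormal sequence $(e_k)$ with $|\langle y,e_k\rangle|\le2^{-k-2}$ for all $y\in A$. Define
$$b(s)=\sum_{k\ge1}\operatorname{length}\big((2^{-k},2^{1-k}]\cap[0,|s|]\big)\,e_k\qquad(s\in\mathbb R).$$
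This curve is Lipschitz. Since $\lambda(e_k)\to0$, we have $\partial(\lambda b)(0)=\{0\}$ for every $\lambda$. If $p,y\in A$ and $2^{-k}<|s|\le2^{1-k}$, then
$$\langle p+b(s)-y,\,e_{k+1}\rangle\ge2^{-k-2}\ge|s|/8.$$
Now consider, on $X=\mathbb R\times\ell_2$, the problem
$$\text{Minimise }s+9\,d(y,A)\quad\text{subject to}\quad y-b(s)=p,\ \ |s|\le1.$$
It always has a solution, and $v$ is Lipschitz and bounded below. For $p\in A$ the only solution is $(0,p)$. At that point, every element of the sum in (5) has first coordinate $1$, so no multiplier exists. Thus, for any given Borel probability measure on $\ell_2$, the exceptional set can have measure arbitrarily close to one.

The exceptional set can also be residual in $\operatorname{dom}v$. Take $X=Y=\mathbb R$, $C=[0,1]$, $D=\{0\}$, $h(x)=x$ and $f(x)=\int_0^x\sum_n2^{-n}1_{E_n}$. Here the $E_n$ are closed nowhere dense sets whose union has full measure. Then $f$ is strictly increasing, and $\partial f(x)=\{0\}$ outside $\bigcup E_n$. So (5) fails for $p=f(x)$ whenever $x\in(0,1)\setminus\bigcup E_n$.

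We next consider stability of the constraint system.

DEFINITION: A point $a\in F(0)$ satisfies *condition* (R) with constant $c>0$ if, for some $r>0$,
$$\|w\|\ge c\|\lambda\|$$
whenever $x\in C$, $z\in D$, $\|x-a\|<r$, $\|z-f(a)\|<r$, $\lambda\in N_D(z)$ and $w\in\partial(\lambda f)(x)+N_C(x)$.

When $D=-S$, this holds at every *regular point* in the sense of [7] and [11]. That notion requires constants $\beta,\gamma>0$ with the following property: for $x\in C$ near $a$, $\lambda\in S^*$ of norm one and $w_0\in\partial(\lambda f)(x)$, some $u\in T_C(x)\cap X_1$ satisfies $-\lambda f(x)-\beta w_0(u)\ge\gamma$. If also $\lambda\in N_D(z)$, then $\lambda(z)=0$. Each $w\in w_0+N_C(x)$ therefore satisfies
$$\|w\|\ge-w(u)\ge-w_0(u)\ge(\gamma-\|f(x)-z\|)/\beta,$$
which gives (R) for any positive $c<\gamma/\beta$.

The next theorem thus removes the weak* closedness assumption from the single-valued case of [7, Corollary 2.2] whenever $X$ is separable.

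**THEOREM 5.** *Let $f$ be countably Lipschitzian, and let $a\in F(0)$ satisfy (R) with constant $c$. Then, for all $x\in C$ near $a$ and all $p$ near $0$, the set $F(p)$ is nonempty and*
$$c\,d(x,F(p))\le d(f(x)-p,D).$$

PROOF: Reduce $r$ so that $f$ is $k$-Lipschitz on the ball of radius $r$ about $a$. Fix $x_0\in C$ and $p$, and put $\varphi(x)=d(f(x)-p,D)$. Suppose that the inequality fails at $x_0$, with the convention $d(x_0,\emptyset)=\infty$. Choose $c_1\in(c/2,c)$ with $c_1d(x_0,F(p))>\varphi(x_0)$.

Ekeland's Theorem gives $x_1\in C$ which minimises $\varphi+c_1\|\cdot-x_1\|$ over $C$ and satisfies $c_1\|x_1-x_0\|\le\varphi(x_0)-\varphi(x_1)$. Then $x_1\notin F(p)$, so $m=\varphi(x_1)>0$.

Let $\delta>0$. Choose $z_1\in D$ with $\|f(x_1)-p-z_1\|<m+\delta^2$. By Theorem 1, choose a $\mathcal K$-smooth $g$ within $\delta^2$ of the norm, where $\mathcal K$ is a family for $f$. The function
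$$\Phi(x,z)=g(f(x)-p-z)+c_1\|x-x_1\|$$
is at least $m-\delta^2$ on $C\times D$, while $\Phi(x_1,z_1)<m+2\delta^2$. A second application of Ekeland's Theorem gives $(\bar x,\bar z)$ with $\|\bar x-x_1\|+\|\bar z-z_1\|\le3\delta$ which minimises
$$\Phi(x,z)+\delta\|x-\bar x\|+\delta\|z-\bar z\|$$
over $C\times D$.

Put $\bar y=f(\bar x)-p-\bar z$. By Lemma 3 there are $\lambda\in\partial g(\bar y)$ and $\mu\in N_D(\bar z)$ with
$$\|\lambda-\mu\|\le\delta,\qquad d\big(0,\partial(\lambda f)(\bar x)+N_C(\bar x)\big)\le c_1+\delta.$$
We also have
$$\|x_1-a\|\le\|x_0-a\|+2\varphi(x_0)/c,$$
$$\|z_1-f(a)\|\le\|f(x_1)-f(a)\|+\|p\|+\varphi(x_0)+\delta^2.$$
So if $(x_0,p)$ lies in a suitable fixed neighbourhood of $(a,0)$, condition (R) applies at $(\bar x,\bar z)$ for all small $\delta$. Every element of $\partial(\lambda f)(\bar x)$ is within $k\delta$ of $\partial(\mu f)(\bar x)$. Hence
$$c(\|\lambda\|-\delta)\le c\|\mu\|\le c_1+(1+k)\delta.$$

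On the other hand, $\lambda(\bar y)\ge g(\bar y)-g(0)\ge\|\bar y\|-2\delta^2$, and $\|\bar y\|\to m>0$ as $\delta\downarrow0$. Thus $\|\lambda\|\to1$, and we obtain the contradiction $c\le c_1$. $\square$

EXAMPLE 2. Theorems 4 and 5 fail for general Lipschitz mappings on nonseparable spaces, even when $Y$ is separable. Let $Y=L_1[0,1]$ and let $Z$ be the familiar subgroup of integer-valued functions. It is closed and nowhere dense.

Let $\Gamma$ be the set of nonzero elements of $Y$ with values in $\{-1,0,1\}$. For $\gamma\in\Gamma$ and $t\in\mathbb R$ put
$$m_\gamma=\|\gamma\|,\qquad\theta_\gamma(\omega)=\int_0^\omega|\gamma|,\qquad b_\gamma(t)=\gamma\,\Big\lfloor\frac{\theta_\gamma+t}{m_\gamma}\Big\rfloor\in Z.$$
The function $\theta_\gamma$ carries the measure $|\gamma|\,d\omega$ to Lebesgue measure on $[0,m_\gamma]$. Hence $b_\gamma(nm_\gamma)=n\gamma$ for every integer $n$. Also, for $s<t$, the difference $b_\gamma(t)-b_\gamma(s)$ is $\gamma$ times a nonnegative function and has norm $t-s$.

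It follows that
$$f_0(x)=\sum_{\gamma\in\Gamma}b_\gamma(x_\gamma)$$
defines a $1$-Lipschitz mapping of $\ell_1(\Gamma)$ into $Z$. It is onto $Z$, as one sees by splitting $z\in Z$ according to the level sets of $|z|$.

Given $\lambda\in L_\infty$ and $0<c<\|\lambda\|$, take $\gamma=(\operatorname{sign}\lambda)1_{\{|\lambda|\ge c\}}$, and let $e_\gamma$ be the corresponding unit vector of $\ell_1(\Gamma)$. Then $\lambda f_0(x+te_\gamma)-\lambda f_0(x)\ge ct$ for all $x$ and all $t>0$. Consequently
$$\|w\|\ge\|\lambda\|\qquad\text{for all }x\in\ell_1(\Gamma),\ \lambda\in Y',\ w\in\partial(\lambda f_0)(x).\tag{6}$$
So the system $f_0(x)=0$ satisfies (R) at the origin with constant $1$. Yet $f_0(x)=p$ has no solution when $p\notin Z$, and the conclusion of Theorem 5 fails.

Next consider, on $\ell_1(\Gamma)\times Y$, the problem
$$\text{Minimise }\|y\|\quad\text{subject to}\quad f_0(x)+y=p.$$
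Its value function is $d(p,Z)$, and the value is attained by rounding $p$ pointwise. If $p\notin Z$, every solution has $y\neq0$. Then (5) would force $\|\lambda\|=1$ and $0\in\partial(\lambda f_0)(x)$, contrary to (6). Thus, for a dense open set of right-hand sides, solutions exist and none has a multiplier.

CONCLUSION. In every Banach space a generic convex perturbation is smooth relative to any given countable family of bounded convex sets. For locally Lipschitz constraints on a separable domain, this smoothness can replace both compactness of the difference quotients and the Asplund property of the range. It yields metric regularity at regular points. When the value function is lower semicontinuous and bounded below, it also yields exact KKT conditions for a dense set of feasible right-hand sides. We do not know whether the closedness condition used in [7] for set-valued constraints can be removed in the same way.

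## REFERENCES

[1] J.M. Borwein and D. Preiss, 'A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions', *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

[2] R. Cibulka, M. Fabian and A.D. Ioffe, 'On primal regularity estimates for single-valued mappings', *J. Fixed Point Theory Appl.* **17** (2015), 187–208.

[3] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[4] F.H. Clarke and Yu.S. Ledyaev, 'Mean value inequalities in Hilbert space', *Trans. Amer. Math. Soc.* **344** (1994), 307–324.

[5] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth analysis and control theory* (Springer, New York, 1998).

[6] R. Deville, G. Godefroy and V. Zizler, 'A smooth variational principle with applications to Hamilton-Jacobi equations in infinite dimensions', *J. Funct. Anal.* **111** (1993), 197–212.

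[7] P.H. Dien and N.D. Yen, 'On implicit function theorems for set-valued maps and their application to mathematical programming under inclusion constraints', *Appl. Math. Optim.* **24** (1991), 35–54.

[8] I. Ekeland, 'On the variational principle', *J. Math. Anal. Appl.* **47** (1974), 324–353.

[9] M. Fabian, 'Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss', *Acta Univ. Carolin. Math. Phys.* **30** (1989), 51–56.

[10] M. Fabian and D. Preiss, 'A generalization of the interior mapping theorem of Clarke and Pourciau', *Comment. Math. Univ. Carolin.* **28** (1987), 311–324.

[11] B.M. Glover, 'Locally compactly Lipschitzian mappings in infinite dimensional programming', *Bull. Austral. Math. Soc.* **47** (1993), 395–406.

[12] B.M. Glover and D. Ralph, 'First order approximations to nonsmooth mappings with application to metric regularity', *Numer. Funct. Anal. Optim.* **15** (1994), 599–620.

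[13] O. Gutú and J.A. Jaramillo, 'Surjection and inversion for locally Lipschitz maps between Banach spaces', arXiv:1812.00951.

[14] A.D. Ioffe, 'Nonsmooth analysis: differential calculus of nondifferentiable mappings', *Trans. Amer. Math. Soc.* **266** (1981), 1–56.

[15] A.D. Ioffe and A.J. Zaslavski, 'Variational principles and well-posedness in optimization and calculus of variations', *SIAM J. Control Optim.* **38** (2000), 566–581.

[16] J.A. Jaramillo, S. Lajara and Ó. Madiedo, 'Inversion of nonsmooth maps between Banach spaces', arXiv:1712.00565.

[17] A. Jourani and L. Thibault, 'Metric regularity for strongly compactly Lipschitzian mappings', *Nonlinear Anal.* **24** (1995), 229–240.

[18] J.J. Moreau, 'Proximité et dualité dans un espace hilbertien', *Bull. Soc. Math. France* **93** (1965), 273–299.

[19] L. Thibault, 'Subdifferentials of compactly Lipschitzian vector-valued functions', *Ann. Mat. Pura Appl.* **125** (1980), 157–192.

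[20] D. Zagrodny, 'Approximate mean value theorem for upper subderivatives', *Nonlinear Anal.* **12** (1988), 1413–1428.
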